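# Tuning-free estimation in generalized linear models, with non-asymptotic bounds that are optimal for every design

Claude

*Autonomous unpublished manuscript*

**Abstract:** For generalized linear models with fixed design and convex Lipschitz loss, we construct an $\ell_1$-regularized estimator that requires no knowledge of the margin behavior, the $\ell_1$ norm of the target, or the entropy of the base functions. For every system of base functions, its non-asymptotic error bound is minimax over this class of models, up to a universal constant.

## 1. Introduction

This paper is about $\ell_1$ regularization with arbitrarily correlated base functions. We replace the penalty by pairwise comparisons of empirical risks. The resulting estimator adapts to the margin, and a lower bound shows that its rate cannot be improved for any design.

The starting point is Theorem 3.1 of van de Geer [17]. For base functions with polynomial covering numbers, it gives the rate $n^{-1/(2(2-s))}$, with $s$ as in Assumption B below. It requires a quadratic margin and a target whose $\ell_1$ norm lies in a certain window, and its explicit constants involve the logarithm of the number of base functions. As noted in [17], its smoothing parameter also depends on the margin.

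For least squares, that result was developed into oracle inequalities in [18] and [7], where the best smoothing parameter depends on unknown features of the target. Penalties built from localized complexities are studied in [8], again for least squares. Localized bounds for Lipschitz losses and random design are given in [6], with a smoothing parameter that involves the margin constant. The closest result on adaptation that we know is Koltchinskii's [11]. It selects among countably many nested classes of bounded losses under i.i.d. sampling, by estimating the diameters and complexities of empirical level sets and paying a confidence weight for each class.

We obtain a single bound for all designs, all margins and all $\ell_1$ norms, with no logarithmic price for adaptation. We also prove a matching lower bound for each individual design, and give a version of the estimator based on convex programs. To our knowledge, these three results are new.

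Let $x_1,\dots,x_n$ be fixed and let $Y_1,\dots,Y_n$ be independent. Given base functions $\Psi=\{\psi_k\}_{k=1}^m$, write
$$f_\theta:=\sum_{k=1}^m\theta_k\psi_k,\qquad I(\theta):=\sum_{k=1}^m|\theta_k|.$$
The parameter ranges over a closed convex set $\Theta\subset\mathbf R^m$, and $m$ is unrestricted. We identify functions with their values at the design points. The empirical measure of the design is $Q_n$, and $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ are the inner product and norm of $L_2(Q_n)$. We suppose that $d:=\max_k\|\psi_k\|_n>0$.

For a loss $\gamma$, put $P_n\gamma_f:=n^{-1}\sum_i\gamma(f(x_i),Y_i)$ and $P\gamma_f:=\mathbf EP_n\gamma_f$. The target $\theta^*$ is a minimizer of $P\gamma_{f_\theta}$ over $\Theta$, assumed to exist. We abbreviate $f^*:=f_{\theta^*}$, $I^*:=I(\theta^*)$ and
$$\mathcal E(\theta):=P(\gamma_{f_\theta}-\gamma_{f^*}),\qquad \mathcal E_n(\theta):=P_n(\gamma_{f_\theta}-\gamma_{f^*}).$$

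The first two assumptions, taken from [17], are in force throughout.

**Assumption L.** For each $y$, the function $\gamma(\cdot,y)$ is convex. For each $i$, it is 1-Lipschitz on $\{f_\theta(x_i):\theta\in\Theta\}$.

**Assumption A.** $\|\psi_k\|_\infty\le1$ for all $k$.

The other two serve only to evaluate the bounds.

**Assumption G.** For some function $G$, we have $\mathcal E(\theta)\ge G(\|f_\theta-f^*\|_n)$ for all $\theta\in\Theta$ with $I(\theta-\theta^*)\le2I^*$.

Assumption M of [17] asks for $\mathcal E(\theta)\ge\|f_\theta-f^*\|_n^2/\sigma^2(M)$ whenever $\|f_\theta-f^*\|_\infty\le M$. It implies Assumption G with $G(\epsilon)=\epsilon^2/\sigma^2(2I^*)$.

**Assumption B.** For some $A\ge1$ and $0<s\le1$, and with $V=2/s-2$, the covering numbers of $(\Psi,\|\cdot\|_n)$ satisfy $N(u,\Psi)\le Au^{-V}$ for $0<u\le1$.

Section 2 treats the increments of the empirical process. The estimators and the upper and lower bounds are in Section 3, and Section 4 has the proofs.

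## 2. Increments of the empirical process

Let $\xi=(\xi_1,\dots,\xi_n)$ be a Rademacher sequence, and define
$$\mathcal Z_{\epsilon,M}(\xi):=\sup_{\|f_\theta\|_n\le\epsilon,\ I(\theta)\le M}\langle\xi,f_\theta\rangle_n,\qquad W(\epsilon,M):=\mathbf E\mathcal Z_{\epsilon,M}(\xi),$$
where $\theta$ ranges over $\mathbf R^m$. The function $W$ depends on the design alone, so the statistician may use it.

We call $\Omega:[0,\infty)^2\to[0,\infty)$ an *increment bound* if $\Omega\ge W$ and $\Omega$ is continuous, non-decreasing in each argument, and positively homogeneous of degree one. Such a function satisfies
$$\Omega(a\epsilon,bM)\le(a\vee b)\,\Omega(\epsilon,M),\qquad a,b\ge0,$$
which we use without further comment. Examples are $W$ itself and, for $t>0$,
$$\Omega_t(\epsilon,M):=W(\epsilon,M)\vee\epsilon\sqrt{8t/n}.$$

An increment bound controls the empirical process at all $\ell_1$ radii at once.

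**Lemma 2.1.** *Let $\Omega$ be an increment bound, $\epsilon>0$ and $M\ge0$. With probability at least $1-2\exp[-n\Omega^2(\epsilon,M)/(8\epsilon^2)]$, all $\theta\in\Theta$ with $\|f_\theta-f^*\|_n\le\epsilon$ satisfy*
$$\mathcal E(\theta)-\mathcal E_n(\theta)\le4\,\Omega\big(\epsilon,\ I(\theta-\theta^*)\vee M\big).$$

To compare with [17], we need $W$ under Assumption B. The order $\epsilon^sM^{1-s}/\sqrt n$ is known from chaining and the entropy bound of Ball and Pajor [2]. The direct argument in [17] gives it with the factor $20\sqrt{(1+4A)\log(12m)}$, for $\epsilon/M>8/m$. The next result supplies an explicit constant that is free of $m$.

**Theorem 2.1.** *Under Assumption B, for all $\epsilon,M>0$,*
$$W(\epsilon,M)\le\lambda_n\epsilon^sM^{1-s},\qquad\lambda_n:=\frac{9A^{s/2}}{\sqrt{sn}}.$$

## 3. Non-asymptotic bounds for the estimator

Fix an increment bound $\Omega$. Let $\hat\Theta$ be the set of all $\theta\in\Theta$ such that
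$$P_n\gamma_{f_\theta}\le P_n\gamma_{f_{\theta'}}+4\,\Omega\big(\|f_{\theta'}-f_\theta\|_n,\ I(\theta'-\theta)\big)\quad\text{for all }\theta'\in\Theta.\tag{1}$$
This set is closed. Our estimator is
$$\hat\theta_n\in\arg\min_{\theta\in\hat\Theta}I(\theta),\tag{2}$$
with an arbitrary value in $\Theta$ if $\hat\Theta$ is empty. Minimizing a norm over the parameters compatible with the data is the principle of the Dantzig selector [5]. Estimation by pairwise comparisons goes back to Le Cam and Birgé; see [3].

Call $\epsilon>0$ *critical* if
$$\mathcal E(\theta)\ge24\,\Omega(\epsilon,I^*)\quad\text{for all }\theta\in\Theta\text{ with }\|f_\theta-f^*\|_n=\epsilon,\ I(\theta-\theta^*)\le2I^*.\tag{3}$$

**Theorem 3.1.** *Let $t>0$, let $\Omega\ge\Omega_t$ be an increment bound, and let $\epsilon$ be critical. With probability at least $1-4e^{-t}$,*
$$I(\hat\theta_n)\le I^*,\qquad\|f_{\hat\theta_n}-f^*\|_n\le\epsilon,\qquad\mathcal E(\hat\theta_n)\le16\,\Omega(\epsilon,I^*).$$

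With $\Omega=\Omega_t$, the only choice left to the user is the confidence level.

Say that $G$ is *regular* if it is continuous and $G(\epsilon)/\epsilon^2$ is positive and non-decreasing on $(0,\infty)$. This covers $\epsilon^\kappa/\sigma^2$ for all $\kappa\ge2$. For regular $G$ and $M>0$, define $\eta_n>0$ and $\bar\eta_n$ by
$$G(\eta_n)=W(\eta_n,M),\qquad\bar\eta_n:=\eta_n\wedge Md.$$
There is exactly one solution, because $G(\epsilon)/\epsilon$ increases strictly from $0$ to $\infty$, while $W(\epsilon,M)/\epsilon$ is positive and non-increasing.

**Corollary 3.1.** *Let $t\ge1$ and $\Omega=\Omega_t$. Suppose that $I^*\le M$ and that Assumption G holds with a regular $G$. With probability at least $1-4e^{-t}$,*
$$I(\hat\theta_n)\le I^*,\qquad\|f_{\hat\theta_n}-f^*\|_n\le96\sqrt t\,\bar\eta_n,\qquad\mathcal E(\hat\theta_n)\le6144\,t\,G(\eta_n).$$

**Corollary 3.2.** *Let $t>0$ and $\Omega=\Omega_t$. Suppose that Assumption B holds, and that Assumption G holds with $G(\epsilon)=\epsilon^\kappa/\sigma^2$ for some $\kappa>1$. Put*
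$$\epsilon_n:=\Big(24\sigma^2\lambda_n(I^*)^{1-s}\Big)^{\frac1{\kappa-s}}\vee\Big(68\sigma^2\sqrt{t/n}\Big)^{\frac1{\kappa-1}}.\tag{4}$$
*With probability at least $1-4e^{-t}$,*
$$I(\hat\theta_n)\le I^*,\qquad\|f_{\hat\theta_n}-f^*\|_n\le\epsilon_n,\qquad\mathcal E(\hat\theta_n)\le\epsilon_n^\kappa/\sigma^2.$$

The case $\kappa=2$ gives the rate of [17, Theorem 3.1], together with $I(\hat\theta_n-\theta^*)\le2I^*$. There is no factor $\log m$ and no restriction on $I^*$, and the estimator uses none of $\sigma,\kappa,A,s,I^*$.

We turn to the lower bound. Assumption L implies $\mathcal E(\theta)\le\|f_\theta-f^*\|_n$, so a restriction on the size of $G$ is natural.

**Theorem 3.2.** *Let $\Psi$ be any system of base functions satisfying Assumption A. Let $M>0$, and let $G$ be regular with $G(M)\le M/12$.*

*(a) There are a compact convex set $\Theta\subset\{I\le M\}$ and a rescaled logistic loss such that Assumptions L and G hold for every law of the responses. For every estimator $\tilde f$, there is a law with $\mathbf P(Y_i=1)\in\{\frac14,\frac12,\frac34\}$ for all $i$, under which*
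$$\mathbf P\big(\|\tilde f-f^*\|_n\ge\bar\eta_n/864\big)\ge1/32.$$

*(b) Let $G(\epsilon)=\epsilon^2/\sigma^2$ and $\Theta=\{I\le M\}$. There is a rescaled logistic loss for which Assumptions L and G hold for every law. For every $\Theta$-valued estimator $\tilde\theta$, some law of the above form gives*
$$\mathbf E\,\mathcal E(\tilde\theta)\ge G(\eta_n)/384.$$

Now fix $\Psi$, $M$ and $G$ as in the theorem, and consider all models satisfying Assumptions L and G with $I^*\le M$. Since $4e^{-5}<1/32$, the smallest error that can be guaranteed with probability above $31/32$ lies between $\bar\eta_n/864$ and $215\,\bar\eta_n$. The estimator (2) with $\Omega=\Omega_5$ attains this order for all $M$ and $G$ simultaneously.

As in [17], this class allows any convex $\Theta$ and misspecified models. In a fixed, correctly specified Gaussian model the minimax rate is governed by local entropy [16] and can be smaller. A lower bound related to (b), for square loss and random design, appears in [14].

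The set $\hat\Theta$ need not be convex, so we also give an iterative estimator. Fix $r_0>0$, put $r_j:=2^{-j}r_0$, and let $\theta^{(0)}$ minimize $I$ over $\Theta$. For $j\ge0$, define
$$\begin{aligned}
B_j&:=\{\theta\in\Theta:\|f_\theta-f_{\theta^{(j)}}\|_n\le r_j\},\\
U_j&:=\inf_{\theta\in B_j}\big\{P_n\gamma_{f_\theta}+8\,\Omega(r_j,I(\theta))\big\},\\
\theta^{(j+1)}&\in\arg\min\{I(\theta):\theta\in B_j,\ P_n\gamma_{f_\theta}\le U_j\}.
\end{aligned}\tag{5}$$
The last line is a convex program. The value $U_j$ comes from a one-dimensional search over $\ell_1$-constrained convex programs.

Halving the radius to adapt to unknown growth is an idea from stochastic optimization [10, 1], where each round uses fresh observations. Here all rounds use the same data and are controlled by one event.

**Theorem 3.3.** *Let $\Omega$ be any increment bound, let $\epsilon$ be critical, and let $r_0\ge2I^*$. With probability at least $1-2\exp[-n\Omega^2(\epsilon,I^*)/(8\epsilon^2)]$,*
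$$\|f_{\theta^{(j)}}-f^*\|_n\le r_j\vee3\epsilon\quad\text{for all }j,$$
*and $I(\theta^{(j)})\le I^*$ whenever $r_j\ge\epsilon$. In particular, $\lim_jf_{\theta^{(j)}}$ lies within $3\epsilon$ of $f^*$.*

The bound for the limit does not involve $r_0$, which may therefore be taken as large as one likes. With $\Omega=\Omega_t$, the limit satisfies the $\|\cdot\|_n$ bounds of both corollaries, up to a factor 3. We do not claim the $\ell_1$ bound or the excess risk bound for the limit.

**Remark.** The estimator in [17] minimizes the empirical risk plus a multiple of $I^{2(1-s)/(2-s)}$. The proof there treats this penalty as convex, which it is not, and some modification of the estimator is needed.

To see this, take $x_1<\dots<x_n$, $\psi_k=1\{\cdot\ge x_k\}$, $\Theta=\mathbf R^n$ and $s=1/2$. Let the $Y_i$ be fair signs, and let
$$\gamma(a,y)=\tfrac14\sqrt{1+(a-1)^2}-\tfrac12ya.$$
Then $f^*=\psi_1$, and Assumptions L, A, B and M hold, the last with $\sigma^2(M)=4(2+M)$. Along $f(x_i)=aY_i$, $a\to\infty$, the empirical risk is at most $1/2-a/4$, while the penalty is $O(a^{2/3})$. The penalized criterion is thus unbounded below.

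## 4. Proofs

### 4.1. Preliminaries

We use three published inequalities. By continuity in $\theta$, all suprema below may be taken over countable sets.

**Theorem 4.1** (Concentration [15])**.** *Let $Z_1,\dots,Z_n$ be independent, and let $\Gamma$ be a countable class with $a_{i,g}\le g(Z_i)\le b_{i,g}$ for $g\in\Gamma$. Put*
$$\mathbf Z:=\sup_{g\in\Gamma}\frac1n\sum_i(\mathbf Eg(Z_i)-g(Z_i)),\qquad L^2:=\sup_{g\in\Gamma}\frac1n\sum_i(b_{i,g}-a_{i,g})^2.$$
*Then $\mathbf P(\mathbf Z\ge\mathbf{EZ}+z)\le\exp[-nz^2/(2L^2)]$ for $z>0$.*

**Theorem 4.2** (One-sided symmetrization and contraction [13])**.** *Let $\mathcal F$ be a bounded class of functions on the design, and let the functions $g_i(\cdot,y)$ be 1-Lipschitz with $g_i(0,y)=0$. Then*
$$\mathbf E\sup_{f\in\mathcal F}\frac1n\sum_i\big(\mathbf Eg_i(f(x_i),Y_i)-g_i(f(x_i),Y_i)\big)\le2\,\mathbf E\sup_{f\in\mathcal F}\langle\xi,f\rangle_n.$$

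**Theorem 4.3** (Khinchin–Kahane inequality [12])**.** *Every seminorm $p$ on $\mathbf R^n$ satisfies $\mathbf Ep^2(\xi)\le2(\mathbf Ep(\xi))^2$.*

Write $X(f):=\sqrt n\langle\xi,f\rangle_n$, so that $\mathbf Ee^{X(f)}\le e^{\|f\|_n^2/2}$. The next lemma is a form of Maurey's sampling argument, in the manner of the variable-complexity covers of [9].

**Lemma 4.1.** *Consider finitely many functions $v_l$ and numbers $a_l,b_l>0$ with $\|v_l\|_n\le a_l$. There is a random variable $D\ge0$ with*
$$\mathbf ED^2\le2\sum_l\log\frac{1+e^{-b_l}}{1-e^{-b_l}}$$
*such that every $g=\sum_lw_lv_l$ satisfies*
$$X(g)\le D\|g\|_n+\sum_la_l\sqrt{2b_l}\,|w_l|.$$

*Proof.* Put $h_l:=\sqrt{2b_l}/a_l$. For integer vectors $z$, let $g_z:=\sum_lh_lz_lv_l$, and define
$$S:=\log\sum_z\exp\Big[X(g_z)-\tfrac12\|g_z\|_n^2-\sum_lb_l|z_l|\Big].$$
The term $z=0$ shows that $S\ge0$. Moreover $\mathbf Ee^S\le\prod_l(1+e^{-b_l})/(1-e^{-b_l})$. By Jensen's inequality, $D:=\sqrt{2S}$ satisfies the moment bound.

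Given $w$, round each $w_l/h_l$ independently and without bias to a neighboring integer $z_l$. Then $|z_l|$ has mean $|w_l|/h_l$, and $z_l$ has variance at most $|w_l|/h_l$. Each exponent in the definition of $S$ is at most $S$. Averaging over the rounding gives
$$X(g)\le S+\tfrac12\|g\|_n^2+\sum_l\Big(\frac{h_la_l^2}2+\frac{b_l}{h_l}\Big)|w_l|.$$
The expression in parentheses equals $a_l\sqrt{2b_l}$. Apply this inequality to $cw$, divide by $c$, and take the infimum over $c>0$. □

### 4.2. Proofs for Section 2

*Proof of Lemma 2.1.* Put $\omega:=\Omega(\epsilon,M)$ and $q:=n\omega^2/(8\epsilon^2)$. We may assume $e^{-q}\le1/2$. For $l\ge1$, let $\mathbf Z_l$ be the supremum of $\mathcal E-\mathcal E_n$ over
$$\Theta_l:=\big\{\theta\in\Theta:\|f_\theta-f^*\|_n\le\epsilon,\ \Omega(\epsilon,I(\theta-\theta^*))\le(l+2)\omega/2\big\}.$$
By Theorem 4.2 and monotone convergence,
$$\mathbf{EZ}_l\le2\sup\{W(\epsilon,R):\Omega(\epsilon,R)\le(l+2)\omega/2\}\le(l+2)\omega.$$
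Assumption L allows us to apply Theorem 4.1 with $L^2\le4\epsilon^2$. Hence
$$\mathbf P(\mathbf Z_l>(2l+2)\omega)\le e^{-l^2q},$$
and these probabilities sum to at most $2e^{-q}$.

Suppose that none of these events occurs. Given $\theta$ as in the lemma, let $w:=\Omega(\epsilon,I(\theta-\theta^*)\vee M)\ge\omega$. Choose $l\ge1$ with $(l+1)\omega/2\le w<(l+2)\omega/2$. Then $\theta\in\Theta_l$, so $\mathcal E(\theta)-\mathcal E_n(\theta)\le(2l+2)\omega\le4w$. □

*Proof of Theorem 2.1.* By homogeneity, take $M=1$. Put
$$u_0:=(\sqrt A\,\epsilon)^s,\qquad u_j:=2^{-j}u_0,\qquad K:=Au_0^{-V}.$$
Since $1/s-V/2=1$, we have $\epsilon\sqrt K=u_0$.

Let $T_j$ be a minimal $u_j$-net of $\Psi$ if $u_j<1$, in which case $|T_j|\le K2^{jV}$. Otherwise let $T_j=\{0\}$. For a sufficiently large $J\ge1$ we may take $T_J=\Psi$. Following [4], let $\Pi$ be the orthogonal projection onto the span of $T_0$, and put $\Pi^\perp:=\mathrm{id}-\Pi$. The span has dimension at most $K$, so $X(\Pi f)\le D_0\|\Pi f\|_n$ for all $f$, with $\mathbf ED_0^2\le K$.

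For $1\le j\le J$, each $c\in T_j$ has a parent $c'\in T_{j-1}$ with $\|c-c'\|_n\le u_j+u_{j-1}=3u_j$. Put $v_{j,c}:=\Pi^\perp(c-c')$. At most $K2^{jV}$ of these functions are nonzero at level $j$. Expanding every base function along its ancestors gives
$$\Pi^\perp f_\theta=\sum_{j=1}^J\sum_{c\in T_j}w_{j,c}v_{j,c},\qquad\sum_{c\in T_j}|w_{j,c}|\le I(\theta)\ \text{ for each }j.$$

Apply Lemma 4.1 to the nonzero $v_{j,c}$, with $a_{j,c}=3u_j$ and $b_{j,c}=j(V+2)\log2$. Since $\log\frac{1+x}{1-x}\le2.1x$ on $[0,\frac14]$,
$$\mathbf ED^2\le4.2K\sum_{j\ge1}4^{-j}=1.4K.$$
Also, $V+2=2/s$ and $\sum_j2^{-j}\sqrt j\le\sqrt2$, so
$$\sum_{j\ge1}3u_j\sqrt{2j(V+2)\log2}\le6u_0\sqrt{(2\log2)/s}\le7.1\,u_0/\sqrt s.$$
Adding the two components of $f_\theta$ and using the Cauchy–Schwarz inequality, we get
$$X(f_\theta)\le(D_0^2+D^2)^{1/2}\|f_\theta\|_n+7.1\,u_0I(\theta)/\sqrt s.$$
Therefore $\sqrt n\,W(\epsilon,1)\le\sqrt{2.4}\,u_0+7.1\,u_0/\sqrt s\le9u_0/\sqrt s$. □

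### 4.3. Proofs for Section 3

Both upper bounds rest on convexity along segments from $\theta^*$, as in [17]. We apply it to the empirical risk alone: for $0<a\le1$,
$$\mathcal E_n(\theta)\ge a^{-1}\mathcal E_n(\theta^*+a(\theta-\theta^*)).\tag{6}$$

**Lemma 4.2.** *Let $\epsilon$ be critical, put $\omega:=\Omega(\epsilon,I^*)$, and let $\mathcal T$ be the event of Lemma 2.1 with $M=I^*$. For $\theta\in\Theta$, write $\rho:=\|f_\theta-f^*\|_n$ and $R:=I(\theta-\theta^*)$. On $\mathcal T$, the following hold for all $\theta\in\Theta$.*

*(i) If $\rho\ge\epsilon$ and $\epsilon R\le2\rho I^*$, then $\mathcal E_n(\theta)\ge16\omega\rho/\epsilon$.*

*(ii) $\mathcal E_n(\theta)\ge-4\,\Omega(\rho\vee\epsilon,R\vee I^*)$.*

*Proof.* When $\rho\ge\epsilon$, put $a:=\epsilon/\rho$ and $\theta':=\theta^*+a(\theta-\theta^*)$.

In (i) we have $aR\le2I^*$, so (3) applies to $\theta'$. On $\mathcal T$,
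$$\mathcal E_n(\theta')\ge24\omega-4\Omega(\epsilon,2I^*)\ge16\omega,$$
and (6) gives the claim.

For $\rho\le\epsilon$, part (ii) follows from $\mathcal E\ge0$ and the definition of $\mathcal T$. For $\rho>\epsilon$ and $aR\le2I^*$, it follows from (i). In the remaining case, (6) gives $\mathcal E_n(\theta)\ge-4a^{-1}\Omega(\epsilon,aR)=-4\Omega(\rho,R)$. □

*Proof of Theorem 3.1.* For $\delta>0$, let $\mathcal A_\delta$ be the event that
$$\mathcal E_n(\theta)\ge-4\,\Omega\big(\|f_\theta-f^*\|_n,I(\theta-\theta^*)\big)\tag{7}$$
for all $\theta\in\Theta$ with $\|f_\theta-f^*\|_n\ge\delta$. Apply Lemma 2.1 with radius $\delta$ and $M=0$. Together with $\mathcal E\ge0$, homogeneity, and (6) for $a=\delta/\|f_\theta-f^*\|_n$, it shows that $\mathbf P(\mathcal A_\delta)\ge1-2e^{-t}$.

These events decrease as $\delta\downarrow0$, so their intersection obeys the same probability bound. Inequality (7) is trivial when $\|f_\theta-f^*\|_n=0$. Thus $\theta^*\in\hat\Theta$ with probability at least $1-2e^{-t}$. We also have $\mathbf P(\mathcal T)\ge1-2e^{-t}$.

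Suppose that both events occur. Then $I(\hat\theta_n)\le I^*$, and so $I(\hat\theta_n-\theta^*)\le2I^*$. Put $\rho:=\|f_{\hat\theta_n}-f^*\|_n$. Taking $\theta'=\theta^*$ in (1) gives
$$\mathcal E_n(\hat\theta_n)\le4\Omega(\rho,2I^*)\le8\omega\,(1\vee\rho/\epsilon).$$
Since $\omega>0$, this contradicts Lemma 4.2(i) if $\rho\ge\epsilon$. Hence $\rho<\epsilon$, and the definition of $\mathcal T$ gives $\mathcal E(\hat\theta_n)\le\mathcal E_n(\hat\theta_n)+8\omega\le16\omega$. □

*Proof of Corollaries 3.1 and 3.2.* Apply Theorem 4.3 to $|\langle\xi,\psi_k\rangle_n|$, where $\|\psi_k\|_n=d$. Since $\bar\eta_n\le Md$, this gives $W(\bar\eta_n,M)\ge\bar\eta_n/\sqrt{2n}$. For $t\ge1$ it follows that
$$\Omega_t(\bar\eta_n,M)\le4\sqrt t\,W(\bar\eta_n,M)\le4\sqrt t\,G(\eta_n).$$
With $\epsilon:=96\sqrt t\,\bar\eta_n$, we obtain $\Omega_t(\epsilon,I^*)\le384\,t\,G(\eta_n)$.

If $\bar\eta_n=\eta_n$, regularity gives $G(\epsilon)\ge96^2tG(\eta_n)\ge24\Omega_t(\epsilon,I^*)$. If $\bar\eta_n=Md$, then $\epsilon>2I^*d$ and (3) is vacuous. In both cases $\epsilon$ is critical, and Corollary 3.1 follows from Theorem 3.1.

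For Corollary 3.2, Theorem 2.1 and (4) give $\epsilon_n^\kappa/\sigma^2\ge24\Omega_t(\epsilon_n,I^*)$. So $\epsilon_n$ is critical, and Theorem 3.1 applies again. □

*Proof of Theorem 3.2.* For $y=\pm1$ and a scale $\tau\ge M$ to be chosen, take
$$\gamma(a,y)=\tau\log(1+e^{-ya/\tau})=\phi(a)-\tfrac12ya+\tau\log2,\qquad\phi(a):=\tau\log\cosh\frac a{2\tau}.$$
This loss satisfies Assumption L. We have $0\le\phi(a)\le a^2/(8\tau)$, and $\phi''\ge1/(6\tau)$ on $[-M,M]$. For any compact convex $\Theta\subset\{I\le M\}$ and any law, strong convexity and the optimality of $\theta^*$ therefore give
$$\mathcal E(\theta)\ge\|f_\theta-f^*\|_n^2/(12\tau),\qquad\theta\in\Theta.\tag{8}$$

Under $\mathbf P_0$, let the $Y_i$ be independent fair signs. For $v\in\{\pm1\}^n$, let them be independent with means $v_i/2$ under $\mathbf P_v$. Then $\mathbf P_0$ is the uniform mixture of the laws $\mathbf P_v$. Up to a constant, the risk is $Q_n\phi(f)$ under $\mathbf P_0$, and under $\mathbf P_v$ it is
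$$R_v(f):=Q_n\phi(f)-\tfrac14\langle v,f\rangle_n.$$

(a) Put $\delta:=\bar\eta_n/216$ and $\tau:=3\delta^2/G(6\delta)$. Since $6\delta\le M$, regularity gives
$$\frac1{12\tau}=\frac{G(6\delta)}{(6\delta)^2}\le\frac{G(M)}{M^2}\le\frac1{12M},$$
so $\tau\ge M$. Using a base function of norm $d$, choose $\theta^\circ$ with $\|f_{\theta^\circ}\|_n=2\delta$ and $I(\theta^\circ)=2\delta/d\le M/2$. Define
$$\Theta:=\big\{a(\theta^\circ+\theta):0\le a\le1,\ \|f_\theta\|_n\le\delta,\ I(\theta)\le M/2\big\}.$$
This is a compact convex subset of $\{I\le M\}$. Its functions lie within $6\delta$ of each other, so (8) and regularity imply Assumption G.

The target function under $\mathbf P_0$ is $0$. We show that the target function $f^v$ under $\mathbf P_v$ is often far from $0$. Let
$$Z(v):=\langle v,f_{\theta^\circ}\rangle_n+\mathcal Z_{\delta,M/2}(v).$$
Write $f^v=af_{\theta^\circ+\theta}$ as in the definition of $\Theta$, and compare it with the function at which $Z(v)$ is attained. This gives
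$$-\tfrac14aZ(v)\le R_v(f^v)\le\frac{9\delta^2}{8\tau}-\tfrac14Z(v),$$
or $(1-a)Z(v)\le\frac32G(6\delta)$. On the set $S:=\{v:Z(v)\ge3G(6\delta)\}$ we thus have $a\ge1/2$, and hence $\|f^v\|_n\ge a\delta\ge\delta/2$.

Next we bound the size of $S$. Since $\delta/\eta_n\le1/216$, homogeneity and regularity give
$$W(\delta,M/2)\ge\frac\delta{\eta_n}G(\eta_n)\ge216\Big(\frac\delta{\eta_n}\Big)^2G(\eta_n)\ge6G(6\delta).$$
Let $v$ be uniform. By Theorem 4.3 and the Paley–Zygmund inequality, $\mathcal Z_{\delta,M/2}(v)$ is at least half its mean with probability at least $1/8$. This event is invariant under $v\mapsto-v$, so on at least half of it $\langle v,f_{\theta^\circ}\rangle_n\ge0$. Hence $S$ has uniform measure at least $1/16$.

Finally, let $\mathcal A:=\{\|\tilde f\|_n\ge\delta/4\}$. If $\mathbf P_0(\mathcal A)\ge1/32$, the claim holds under $\mathbf P_0$. Otherwise the mixture representation yields a $v\in S$ with $\mathbf P_v(\mathcal A)<1/2$. Off $\mathcal A$ we have $\|\tilde f-f^v\|_n\ge\delta/4$, so the claim holds under $\mathbf P_v$.

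(b) Take $\tau=\sigma^2/12\ge M$, so that (8) gives Assumption G. Define
$$H(a):=\mathbf E\max_{I(\theta)\le M}\big\{a\langle\xi,f_\theta\rangle_n-Q_n\phi(f_\theta)\big\}.$$
This function is convex and $H(0)=0$, so $H(1/4)\ge2H(1/8)$.

Draw $v$ uniformly, and then draw $Y$ from $\mathbf P_v$. The vector $Y$ is uniform, and $\mathbf E(v\mid Y)=Y/2$. Consequently
$$\mathbf ER_v(f_{\tilde\theta})\ge-H(1/8),\qquad\mathbf E\min_\Theta R_v(f_\theta)=-H(1/4).$$
The excess risk, averaged over $v$ and $Y$, is therefore at least $H(1/8)$. Restricting the maximum to $\|f_\theta\|_n\le\eta_n/24$, we find
$$H(1/8)\ge\frac{W(\eta_n/24,M)}8-\frac{(\eta_n/24)^2}{8\tau}\ge\Big(\frac1{192}-\frac1{384}\Big)G(\eta_n).$$
Some $v$ has expected excess risk at least this average. □

*Proof of Theorem 3.3.* We first check that (5) is well defined. If the infimum $U_j$ is attained, the minimizer is feasible in the last line of (5). If not, $I\to\infty$ along a minimizing sequence, and its terms are eventually feasible because $\Omega(r_j,1)>0$. The feasible set is closed, so $I$ attains its minimum there.

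We may assume $\omega=\Omega(\epsilon,I^*)>0$, and we work on $\mathcal T$. Suppose that $\theta^*\in B_j$ and $r_j\ge\epsilon$. For $\theta\in B_j$ with $I(\theta)\ge I^*$, we have $\|f_\theta-f^*\|_n\le2r_j$ and $I(\theta-\theta^*)\le2I(\theta)$. Lemma 4.2(ii) gives
$$P_n\gamma_{f_\theta}+8\Omega(r_j,I(\theta))\ge P_n\gamma_{f^*}.\tag{9}$$
If $U_j\ge P_n\gamma_{f^*}$, then $\theta^*$ is feasible in (5). If $U_j<P_n\gamma_{f^*}$, then (9) shows that the infimum is attained in the compact set $B_j\cap\{I\le I^*\}$, and the minimizer is feasible. In either case $I(\theta^{(j+1)})\le I^*$.

Inserting $\theta^*$ in the definition of $U_j$ gives
$$\mathcal E_n(\theta^{(j+1)})\le8\Omega(r_j,I^*)\le8\omega r_j/\epsilon.$$
Let $\rho:=\|f_{\theta^{(j+1)}}-f^*\|_n$. If $\rho\ge\epsilon$, Lemma 4.2(i) now yields $16\rho\le8r_j$. We have shown that
$$\theta^*\in B_j,\ r_j\ge\epsilon\quad\Longrightarrow\quad I(\theta^{(j+1)})\le I^*,\ \ \|f_{\theta^{(j+1)}}-f^*\|_n\le r_{j+1}\vee\epsilon.\tag{10}$$

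Since $I(\theta^{(0)})\le I^*$ and $r_0\ge2I^*$, Assumption A gives $\theta^*\in B_0$. Let $j_*$ be the first index with $r_{j_*}<\epsilon$. By induction from (10),
$$I(\theta^{(j)})\le I^*,\qquad\|f_{\theta^{(j)}}-f^*\|_n\le r_j\vee\epsilon,\qquad j\le j_*.$$
The subsequent steps have total length at most $\sum_{j\ge j_*}r_j=2r_{j_*}<2\epsilon$. Thus the functions $f_{\theta^{(j)}}$ converge, and for $j\ge j_*$ they stay within $3\epsilon$ of $f^*$. □
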